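# Submodular Maximization with Modular Costs: Locally Minimax-Optimal Approximation with Value Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *unconstrained submodular maximization with modular costs (USM-MC)*, one maximizes the profit $f(S)-c(S)$ over $S\subseteq V$, where $f$ is non-negative, monotone, and submodular, and $c$ is modular. Known guarantees are formulas in a few statistics of the instance, and their tightness refers only to those statistics.

This paper gives one algorithm that is tight around every instance. Scale the input so that $f(V)=1$, and fix $\epsilon=1/k$. Roughly, another instance is an *$\epsilon$-twin* of the input if, once a set of cost at most $\epsilon$ is contracted, both show the same values and costs on $k$-tuples of sets of total cost at most $k$, up to $\epsilon$. Our randomized algorithm runs in polynomial time for each fixed $\epsilon$, with a very large exponent. With high probability, its profit is at most $3\epsilon$ below the best expected profit that any algorithm with subexponentially many value queries can guarantee on all twins of the input. The competing algorithm may be designed for that very input. Hence our algorithm attains, up to an arbitrarily small additive error, every achievable guarantee that is stable under passing to twins. Four standard greedy methods miss this benchmark by an unbounded factor. We also give a sampling version for profit maximization in social networks.

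## 1 INTRODUCTION

Consider a finite set $V$ whose elements have positive costs, and a non-negative, monotone, and submodular function $f$ that measures the benefit of each subset. USM-MC asks for a set $S$ of maximum *profit* $f(S)-c(S)$. It models decisions without a preset budget, such as choosing paid initiators for a marketing campaign.

The optimal profit cannot be efficiently approximated within a constant factor [6, 10], so guarantees must depend on the instance. Jin et al. [12] show that ROI-Greedy earns at least

$$f(S^*)-c(S^*)-c(S^*)\ln\frac{f(S^*)}{c(S^*)}, \tag{1}$$

where $S^*$ is optimal, and that improving this by a factor $1+\epsilon$ is NP-hard.

**Motivation.** Eq. (1) is the best bound that depends on two numbers, $f(S^*)$ and $c(S^*)$. Further information changes the picture. If $c(V)$ is small, Double-Greedy [4] can be arbitrarily better than ROI-Greedy. If several solutions with different costs are taken into account, Eq. (1) can be strengthened (Section 2.2). Each choice of statistics has so far required its own analysis and its own lower bound, and often its own algorithm [6, 8, 12, 16]. This leaves a basic question: *is there a single efficient algorithm that is tight whichever statistics are chosen?*

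**Contributions.** We answer this question affirmatively in the value oracle model, up to an additive error $\epsilon f(V)$, for all statistics that are stable in the sense defined below.

No algorithm can compete with all others on one fixed instance $I$, because a competitor may have the optimum of $I$ built in. We therefore require the competitor to work on all *$\epsilon$-twins* of $I$. These are the instances that look like $I$ on boundedly many sets of bounded cost (Definition 1). Let $\mathrm{val}_\epsilon(I)$ be the best profit that can be guaranteed on all twins with subexponentially many value queries. For $f(V)=1$, our algorithm Calibrated-Search returns with high probability a set $S^\circ$ with

$$f(S^\circ)-c(S^\circ)\ \ge\ \mathrm{val}_\epsilon(I)-3\epsilon. \tag{2}$$

The algorithm enumerates polynomially many *forecasts* of where some unknown sets lie. One forecast is *calibrated*: its errors are nearly uncorrelated with the marginal gains at the solutions built from that same forecast. We then turn the calibrated forecast into a twin on which those solutions are essentially all that can be found. Thus the run of the algorithm supplies its own matching lower bound.

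Our results are as follows.

- We prove Eq. (2), in polynomial time for fixed $\epsilon$ (Theorem 1). Every achievable stable guarantee follows, up to a small additive error (Corollary 1).
- We prove a stronger form that is not specific to profit. The algorithm outputs a list that reproduces the value and cost of any set of cost at most $1/\epsilon$ that a competitor can find on the hard twins (Theorem 2).
- We show that Simple-Greedy, Double-Greedy, Distorted-Greedy, and ROI-Greedy can all miss $\mathrm{val}_\epsilon$ by an unbounded factor on one instance (Proposition 1).
- We extend Eq. (2) to profit maximization, where $f$ can only be sampled (Theorem 3).

The exponent of the running time grows very quickly with $1/\epsilon$. The results determine what is achievable in principle, and we make no claim of practicality.

**Table 1: Frequently used notations.**

| Notation | Description |
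|---|---|
| $\epsilon=1/k$ | the accuracy, with $k\ge 8$ an integer |
| $\Delta(u\mid S)$ | $f(S\cup\{u\})-f(S)$ |
| $f_B$, $F$ | the function $S\mapsto f(S\cup B)$ and its multilinear extension |
| $\lVert x\rVert_c$ | $\sum_u c_u\lvert x_u\rvert$ |
| $q$ | a forecast |
| $C$, $D^C$, $\rho^C$ | a group, its direction, and its shares |
| $\mathcal L$, $S^\circ$ | the output list and its most profitable set |

## 2 SUBMODULAR MAXIMIZATION WITH MODULAR COSTS

### 2.1 Problem Definition and Notations

An *instance* $I=(V,f,c)$ consists of a set $V$ of $n$ elements, a monotone submodular function $f:2^V\to[0,1]$, and costs $c_u>0$. We allow $f(\emptyset)>0$. Dividing $f$ and $c$ by $f(V)$, we assume that the input has $f(V)=1$.

An algorithm is given $V$ and $c$, and accesses $f$ through value queries. It is *subexponential* if it makes $2^{o(n)}$ queries on instances with $n$ elements. It may be randomized and may use unlimited computation.

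A *tuple* is a sequence $(A_1,\dots,A_k)$ of disjoint, possibly empty, subsets. Write $A_J=\bigcup_{i\in J}A_i$ for $J\subseteq[k]$. The tuple is *affordable* if $c(A_{[k]})\le k$.

**Definition 1.** An instance $I'=(V',f',c')$ is an *$\epsilon$-twin* of $I$ if, for some $B\subseteq V$ with $c(B)\le\epsilon$, the following hold.

1. Every affordable tuple in either instance has a *partner* tuple in the other, such that for all $J\subseteq[k]$,
$$|f_B(A_J)-f'(A'_J)|\le\epsilon\quad\text{and}\quad |c(A_J)-c'(A'_J)|\le\epsilon.$$
2. $|f(V)-f'(V')|\le\epsilon$ and $|\min\{c(V),k\}-\min\{c'(V'),k\}|\le\epsilon$.

The first condition is two-sided. A twin retains the good solutions of $I$ and the way they overlap, and it has no pattern that $I$ lacks. The set $B$ absorbs elements that are almost free relative to their benefit. Our proof uses $B=\emptyset$ whenever $\Delta(u\mid\emptyset)\le kc_u$ for all $u$.

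**Definition 2.** The *local minimax value* of $I$ is

$$\mathrm{val}_\epsilon(I)=\sup_{\mathcal A}\ \inf_{I'}\ \mathbb E\big[f'(S')-c'(S')\big].$$

Here $\mathcal A$ ranges over subexponential algorithms, $I'$ ranges over the $\epsilon$-twins of $I$, and $S'$ is the output of $\mathcal A$ on $I'$. The algorithm $\mathcal A$ may depend on $I$ and $\epsilon$.

### 2.2 State of the Art

**ROI-Greedy [12].** This method adds an element of largest *return on investment (ROI)* $\Delta(u\mid S)/c_u$ as long as that ratio exceeds 1. Its analysis can use more than $S^*$. Let $S_\lambda$ be its solution at the first moment when no ROI exceeds $\lambda$. Submodularity gives $f(S_\lambda)\ge f(S)-\lambda c(S)$ for every $S$. An element added with gain $\Delta$ and ROI $r$ contributes $\Delta\int_1^r\lambda^{-2}d\lambda$ to the profit. Hence the profit is

$$\int_1^\infty \frac{f(S_\lambda)}{\lambda^2}\,d\lambda\ \ge\ \int_1^\infty\frac{\max_S\,(f(S)-\lambda c(S))}{\lambda^2}\,d\lambda. \tag{3}$$

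Restricting the maximum to $S^*$ and $\emptyset$ gives Eq. (1).

**Double-Greedy [4].** This method scans the elements while keeping a lower set and an upper set. It compares the profit gained by adding an element to the former with that gained by deleting it from the latter. The deterministic version takes the larger gain. The randomized version chooses in proportion to the positive parts of the gains. With $g=f-c$, it earns at least $(2g(S^*)+g(\emptyset)+g(V))/4$ in expectation.

**Simple-Greedy [13] and Distorted-Greedy [10].** In step $i$, these methods add an element of largest positive score. The scores are $\Delta(u\mid S)-c_u$ and $(1-1/n)^{n-i}\Delta(u\mid S)-c_u$, respectively.

All four methods can fail together.

**Example 1.** Fix $0<\alpha\le 1/10$ and an integer $N>1/\alpha$. Let $V$ consist of sets $V_1,V_2,V_3$ of sizes $N^2,N,N$. If $S$ contains a fraction $s_i$ of $V_i$, let

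$$f(S)=\Phi(s):=1-(1-s_1)(1-\alpha s_2)(1-s_3),\qquad c(S)=(1-\alpha)s_1+\alpha(1-2\alpha)s_2+2s_3.$$

The optimum is $V_1$, with profit $\alpha$. Every set has profit at most $\alpha s_1+2\alpha^2$.

- ROI-Greedy and Simple-Greedy take $V_2$ and stop.
- Distorted-Greedy can take an element of $V_1$ only in its last $2\alpha n+1$ steps, so $s_1\le7\alpha$.
- If Double-Greedy scans $V_3$ last, deleting $u\in V_1$ always gains $c_u$. Either version keeps $u$ with probability at most $\alpha$.

Thus each method earns at most $9\alpha^2$ in expectation. □

## 3 CALIBRATED-SEARCH

Section 3.1 presents the algorithm and its guarantee. Section 3.2 derives the guarantee from a lower bound, which is proved in Section 3.3. Proofs of the lemmas and of Proposition 1 are in the appendix.

### 3.1 Our Algorithm

We use the following constants, which depend only on $\epsilon$:

$$\nu=(2k^2)^{2^{k+1}},\quad K=2^{k\nu},\quad L=k\nu,\quad \delta=\frac1{20k^2L},\quad T=\frac{k+1}{\delta},$$

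$$\eta=\frac{\delta^2}{T(K/\delta+1)^K},\qquad m=2\Big(\frac K{\delta\eta}+1\Big)^K+\frac L\delta,\qquad \sigma=\frac{\delta\eta}{3L}.$$

Last, we choose positive rationals $\mu\le\sigma$ and $\xi\le\delta/(mK+1)$, with $1/\mu$ an integer, small enough for Eq. (9) in the appendix.

**Preprocessing.** Starting from $B=\emptyset$, add to $B$ any element with $\Delta(u\mid B)>kc_u$, until none remains. Then $c(B)\le f(B)/k\le\epsilon$. Let $F(x)$ be the expectation of $f_B$ on a random set containing each $u$ independently with probability $x_u$. On $[0,1]^V$,

$$0\le\partial_uF\le kc_u,\qquad \partial_u\partial_vF\le0,\qquad |F(x)-F(x')|\le k\|x-x'\|_c. \tag{4}$$

Let $U=\{u:c_u\le\delta\}$. The algorithm tries every $Z\subseteq V\setminus U$ with $c(Z)\le L$.

**Forecasts and groups.** A *forecast* is a matrix $q\in(0,1]^{U\times[K]}$ whose rows have sums $|q_u|\le1$. Put

$$d_u=\min\{1,|q_u|/\eta\},\qquad \bar q_u=q_u/d_u .$$

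Call $u$ *dense* if $|q_u|\ge\eta$, and *sparse* otherwise. Its *share vector* is $(1-\delta)\bar q_u$, with each entry rounded down to a multiple of $\delta\eta/K$.

Elements of the same kind with the same share vector form a *group* $C$, and $\rho^C$ denotes that vector. The *direction* $D^C\in[0,1]^V$ equals $d_u$ for $u\in C$ and is zero elsewhere. Each $u\in Z$ also forms a *large group*, with direction $\mathbf 1_{\{u\}}$ and share vector zero.

There are at most $m$ groups, of which at most $(K/\delta+1)^K$ are sparse. For a point $b$ of the unit cube indexed by the groups, let $D(b)=\sum_Cb_CD^C$. Divide this cube into *cells* of side $\mu$. A *grid point* is a corner of a cell whose coordinates at large groups are 0 or 1.

**Tests.** The *tests* of $q$ are the following matrices $t\in[0,1]^{U\times[K]}$.

- The all-ones matrix.
- For each group $C\subseteq U$ and $j\in[K]$, the matrix with $t_{uj}=\rho^C_j/\bar q_{uj}$ for $u\in C$, and zeros elsewhere.
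- For each such $C,j$ and each cell $Q$, the preceding matrix with row $u$ multiplied by $\mathbb E_{b\in Q}[\partial_uF(D(b))]/(kc_u)$.

The number of tests is bounded in terms of $\epsilon$. Each entry is the mean of a $[0,1]$-valued random variable that can be sampled with at most two value queries.

**Algorithm 1: Calibrated-Search**

**Input:** An instance with $f(V)=1$, accuracy $\epsilon$, and failure probability $p$.
**Output:** $\mathcal L$ and $S^\circ$.

1. Compute $B$ and $U$. Set $W\leftarrow\max\{1,c(U)\}$ and $\mathcal L\leftarrow\{\emptyset\}$.
2. For each $Z\subseteq V\setminus U$ with $c(Z)\le L$, grow a tree of forecasts of depth $\lfloor16L(1+L\ln(KW))/\xi^2\rfloor+1$.
   - The root has all entries $1/(KW)$.
   - At a node $q$, estimate each test $t$ by some $\hat t\in[0,1]^{U\times[K]}$, with entrywise error at most $\xi/(4n)$.
   - Create a child for each test and each sign. Multiply every $q_{uj}$ by $1\pm\xi\hat t_{uj}/(4L)$, and then divide each row whose sum exceeds 1 by that sum.
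3. For each node and each of its grid points $b$, draw $\lceil\log_2(2(1+1/\mu)^m/p)\rceil$ sets by independent rounding of $D(b)$. Add their unions with $B$ to $\mathcal L$.
4. Return $\mathcal L$ and its most profitable set $S^\circ$.

**Theorem 1.** *Let $I$ be an instance with $f(V)=1$. With probability at least $1-p$, Algorithm 1 returns a set with*

$$f(S^\circ)-c(S^\circ)\ge\mathrm{val}_\epsilon(I)-3\epsilon.$$

*It uses $(2+\min\{n,c(V)\})^{C(\epsilon)}\cdot\mathrm{poly}(n,\ln(1/p))$ value queries and arithmetic operations, where $C(\epsilon)$ depends only on $\epsilon$.*

A real function $\Gamma$ on instances is an *achievable guarantee* if some subexponential algorithm earns at least $\Gamma(I')$ in expectation on every instance $I'$. It is *stable* with modulus $\omega$ if $\omega(\epsilon)\to0$ as $\epsilon\to0$, and $\Gamma(I')\ge\Gamma(I)-\omega(\epsilon)$ whenever $I'$ is an $\epsilon$-twin of $I$. Definition 2 gives the following.

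**Corollary 1.** *With probability at least $1-p$, simultaneously for every achievable guarantee $\Gamma$ that is stable with some modulus $\omega$,*

$$f(S^\circ)-c(S^\circ)\ge\Gamma(I)-\omega(\epsilon)-3\epsilon.$$

**Comparison of Approximation Guarantees.** For $\lambda\ge1$, passing to a twin lowers $\max_S(f(S)-\lambda c(S))$ by at most $\min\{1,(1+\lambda)\epsilon\}$. Hence the right side of Eq. (3) is stable with modulus $O(\epsilon\ln(1/\epsilon))$. The positive part of the Double-Greedy bound is stable with modulus $O(\epsilon)$. Algorithm 1 inherits both, and with them Eq. (1). The benchmark can also be far higher than what these methods earn.

**Proposition 1.** *For the instance $I$ of Example 1 and fixed $\alpha$, we have $\mathrm{val}_\epsilon(I)\ge\alpha-o(1)$ as $\epsilon\to0$, uniformly in $N$.*

Corollary 1 does not cover advantages that a twin can destroy, such as a small ground set or an explicit representation of $f$.

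### 3.2 Tightness of Approximation

**Theorem 2.** *Let $I$ be an instance with $f(V)=1$. With probability at least $1-p$, the list $\mathcal L$ has the following property. There are $\gamma>0$ and, for infinitely many $N$, a distribution on $\epsilon$-twins of $I$ with $O(N)$ elements, on which every algorithm with at most $2^{\gamma N}$ queries is limited as follows. With probability at least $1-2^{-\gamma N}$, its output $S'$ either has $c'(S')>k$ or satisfies*

$$|f(S)-f'(S')|\le\epsilon\quad\text{and}\quad|c(S)-c'(S')|\le2\epsilon\qquad\text{for some }S\in\mathcal L.$$

*The number $\gamma$ and the constant in $O(N)$ may depend on $I$, $\epsilon$, and the run of Algorithm 1.*

The same list therefore also competes under any budget of at most $k$, if the budget may be exceeded by $2\epsilon$.

**Proof of Theorem 1.** Assume the property in Theorem 2. A set of cost above $k$ has negative profit, while $\emptyset\in\mathcal L$. So, for large $N$, any subexponential algorithm has expected profit at most $f(S^\circ)-c(S^\circ)+3\epsilon+2^{-\gamma N}$ on the distribution, and hence on some twin. Let $N\to\infty$.

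For the running time, note that $|V\setminus U|\le\min\{n,c(V)/\delta\}$, $|Z|\le L/\delta$, and $W\le1+\min\{n,c(V)\}$. Each tree has degree $O_\epsilon(1)$ and depth $O_\epsilon(1+\ln W)$. Thus there are $(2+\min\{n,c(V)\})^{O_\epsilon(1)}$ nodes in all. By Hoeffding's inequality, $O_\epsilon(n^2\ln(2n/p))$ samples per entry make all estimates accurate with probability at least $1-p/2$. □

### 3.3 Proof of Theorem 2

**Step 1: The sets to be forecast.** Each affordable tuple gives a vector $(f_B(A_J),c(A_J))_{J\subseteq[k]}$ in $[0,k]^{2^{k+1}}$. Divide this cube into $\nu$ boxes of side $\epsilon/2$. Choose one *representative* tuple for each box that is hit.

The union of the representatives has cost at most $L$. Let $Z$ be its part outside $U$. Partition its part inside $U$ according to membership in the at most $k\nu$ sets of the representatives. This gives disjoint, possibly empty, sets $O_1,\dots,O_K$. They are used only in the analysis.

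Let $o_{uj}=1$ if $u\in O_j$, and $o_{uj}=0$ otherwise. Define

$$\mathrm{err}(t)=\sum_{u\in U}\sum_{j}c_u\,t_{uj}\,(o_{uj}-q_{uj}).$$

A forecast is *calibrated* if $|\mathrm{err}(t)|\le\xi$ for each of its own tests $t$.

**Lemma 1.** *If all estimates are accurate, the tree for $Z$ contains a calibrated forecast.*

Fix such a forecast. For a group $C\subseteq U$, let $h^{Cj}\in[0,1]^V$ equal $\rho^C_j/\bar q_{uj}$ at $u\in C\cap O_j$, and zero elsewhere. Put

$$r^{Cj}=h^{Cj}-\rho^C_jD^C.$$

Thus $h^{Cj}$ is a thinned copy of $C\cap O_j$, and $r^{Cj}$ is its deviation from the forecast. We *discard* each sparse group with $c\cdot D^C<T/\delta$ and *keep* all other groups.

**Lemma 2.** *The following hold.*

*(a) $|c\cdot r^{Cj}|\le\xi$, and $\sum_Cc\cdot D^C\le3L/\eta$.*

*(b) The function $e^{Cj}(b)=\nabla F(D(b))\cdot r^{Cj}$ satisfies $|e^{Cj}|\le3kL$ on the unit cube. Its average over each cell has absolute value at most $k\xi$.*

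*(c) $\sum_j\big\|\mathbf 1_{O_j}-\sum_{C\text{ kept}}h^{Cj}\big\|_c\le3L\delta$.*

We also need a rounding lemma.

**Lemma 3.** *Let $x^1,\dots,x^k\ge0$ be supported on $U\cup Z$ and integral on $Z$. Suppose their sum is at most $\mathbf 1$ and has cost at most $k+1$. Independently place each $u$ in at most one set, choosing $A_i$ with probability $x^i_u$. With probability at least $1/2$, for all $J\subseteq[k]$ and $x^J=\sum_{i\in J}x^i$,*

$$|f_B(A_J)-F(x^J)|\le\epsilon/4\quad\text{and}\quad|c(A_J)-c\cdot x^J|\le\epsilon/4.$$

Apply Lemma 3 with one non-zero vector. With probability at least $1-p/2$, each grid point $b$ of our forecast with $c\cdot D(b)\le k+1$ yields, in Line 3, a set whose $f_B$-value and cost are within $\epsilon/4$ of $F(D(b))$ and $c\cdot D(b)$. We assume this from now on. Together with the accuracy of the estimates, it holds with probability at least $1-p$.

**Step 2: A continuous model.** For each kept group $C$, introduce a variable $y_{C0}$, and a variable $y_{Cj}$ for each $j$ with $\rho^C_j>0$. All variables range over $[0,1]$, except that $y_{C0}\in[0,\infty)$ when $C$ is sparse. Define

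$$z_{Cj}=\begin{cases}y_{Cj}-y_{C0}&C\text{ dense},\\ y_{Cj}&C\text{ sparse},\end{cases}\qquad a_C=y_{C0}+\sum_j\rho^C_jz_{Cj}.$$

The map $y\mapsto(a,z)$ is an invertible linear change of coordinates. In the twin, $a$ will be visible to an algorithm and $z$ will be hidden. Set $a_C=0$ for discarded groups, and let

$$x(y)=D(a)+\sum_{C,j}z_{Cj}r^{Cj}=\sum_{C\text{ kept}}\Big(y_{C0}D^C+\sum_jz_{Cj}h^{Cj}\Big),\qquad \ell(y)=c\cdot D(a).$$

The maps $a$, $x$, and $\ell$ have non-negative coefficients in $y$. For a dense group this holds because $\sum_j\rho_j^C\le1-\delta$ and $\sum_jh^{Cj}\le\mathbf 1_C=D^C$. Since $|z_{Cj}|\le1$, Lemma 2(a) gives

$$|c\cdot x(y)-\ell(y)|\le mK\xi\le\delta. \tag{5}$$

Let $\Omega=\{y:\ell(y)\le T\}$. On $\Omega$, a kept sparse group has $y_{C0}\le a_C\le\delta$. Hence $\Omega$ is a compact down-closed polytope, on which $a\le\mathbf 1$ and $x(y)\le(1+\delta)\mathbf 1$.

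Put $\theta=1-2\delta$. Let $s$ have independent coordinates, one for each group, with a fixed smooth density supported in $(0,\sigma)$. Define

$$G(y)=\mathbb E_s\,F\big(\theta x(y)+D(s)\big).$$

For $y\in\Omega$, the argument of $F$ lies in $[0,1]^V$. The next lemma uses calibration to erase all dependence on $z$ near $z=0$.

**Lemma 4.** *There are $r_0>0$ and a smooth function $G^*:\Omega\to[0,1]$ such that:*

*(a) all first partial derivatives of $G^*$ in $y$ are non-negative, and all second ones are non-positive;*

*(b) $|G^*-G|\le\delta$;*

*(c) $G^*$ depends only on $a$ wherever $\|z\|_2\le r_0$.*

Queries may have any cost, so we extend the function beyond $\Omega$:

$$\hat G(y)=\begin{cases}1-(1-G^*(y))\,(1-\ell(y)/T)^2&y\in\Omega,\\ 1&\text{otherwise}.\end{cases}$$

This function is continuously differentiable. On $\Omega$, each partial derivative has the form

$$\partial\hat G=\partial G^*\cdot(1-\ell/T)^2+(1-G^*)\cdot\frac{2\,\partial\ell}{T}\,(1-\ell/T).$$

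Every factor is non-negative and non-increasing in $y$, and the derivative vanishes outside $\Omega$. So $\nabla\hat G$ is non-negative and non-increasing on the whole domain.

Let $\hat x(y)$ equal $\theta x(y)$ on $U$ and $x(y)$ elsewhere. Suppose $\ell(y)\le k+1$. Then $|\hat G-G^*|\le2\delta$. By Eq. (4) and Lemma 2(a), $|G(y)-F(\theta x(y))|\le k\delta$. By Eq. (5), $\hat x(y)$ is within $2\delta(k+2)$ of both $x(y)$ and $\theta x(y)$ in $\|\cdot\|_c$. Adding the errors,

$$|\hat G(y)-F(\hat x(y))|\le L\delta\quad\text{and}\quad|\ell(y)-c\cdot\hat x(y)|\le L\delta. \tag{6}$$

**Step 3: The hard instance.** Fix an integer $R\ge2mK/r_0$. Let $N$ be large, with all $\rho_j^CN$ integral. Each kept group $C$ is replaced by a set $V'_C$ divided into *blocks*.

- For $j\ge1$ with $\rho^C_j>0$, block $(C,j)$ has $\rho^C_jN$ elements.
- Block $(C,0)$ has $(1-\sum_j\rho_j^C)N$ elements if $C$ is dense, $RN$ elements if $C$ is sparse, and one element if $C$ is large.

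The sets $V'_C$ are fixed, and each is divided into its blocks uniformly at random.

For a set $S'$, let $y_{Cj}(S')$ be the fraction of block $(C,j)$ that lies in $S'$. The exception is block $(C,0)$ of a sparse group, where we take the number of its elements in $S'$ divided by $N$. Then $a_C=|S'\cap V'_C|/N$ for dense and sparse groups. Define

$$f'(S')=\hat G(y(S')),\qquad c'(S')=\ell(y(S')).$$

The costs are positive and do not depend on the random blocks. Each marginal gain of $f'$ is an integral of a partial derivative of $\hat G$, so $f'$ is monotone and submodular.

If $c(V)>k$, add one more element $u^*$ of cost $k+1$, and give every set containing it the value 1. This preserves monotonicity and submodularity.

**Step 4: Every outcome is a twin.** Take a representative $(A_1,\dots,A_k)$. Let $A'_i$ consist of the copies of $A_i\cap Z$ and all blocks $(C,j)$ with $j\ge1$ and $\emptyset\ne O_j\subseteq A_i$. These sets are disjoint.

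For $y=y(A'_J)$, we have $x(y)\le\mathbf 1_{A_J}$, so $\ell(y)\le k+1$ by Eq. (5). By Lemma 2(c), $\|\hat x(y)-\mathbf 1_{A_J}\|_c\le4L\delta$. Eqs. (4) and (6) show that the values and costs of $A_J$ and $A'_J$ differ by at most $5kL\delta=\epsilon/4$. Every affordable tuple of $I$ is within $\epsilon/2$ of a representative, so it has a partner.

Conversely, take an affordable tuple $(A'_1,\dots,A'_k)$ of the new instance. It does not use $u^*$. The map $S'\mapsto\hat x(y(S'))$ is additive on disjoint sets, so the vectors $x^i=\hat x(y(A'_i))$ satisfy the hypotheses of Lemma 3. That lemma and Eq. (6) give a partner in $I$.

It remains to check the second condition of Definition 1. If $c(V)>k$, it holds because of $u^*$. Otherwise no sparse group is kept, so $c'(V')\le c(V)$. The partner of $(V,\emptyset,\dots,\emptyset)$ then gives $c'(V')\ge c(V)-\epsilon$ and $f'(V')\ge1-\epsilon$.

**Step 5: Queries do not reveal the blocks.** Call $S'$ *balanced* if $u^*\in S'$, or $c'(S')>T$, or $\|z(S')\|_2\le r_0$. Let $f^0(S')=1$ in the first two cases. For every other set, let $f^0(S')=\hat G(y^0)$, where $y^0\in\Omega$ has coordinates $(a(S'),0)$. The function $f^0$ does not depend on the blocks. By Lemma 4(c), it agrees with $f'$ on balanced sets.

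Fix $S'$ with $u^*\notin S'$ and $c'(S')\le T$. The fraction of any block of $V'_C$ that lies in $S'$ has mean $|S'\cap V'_C|/|V'_C|$. So $z_{Cj}$ has mean zero for a dense group, and mean at most $1/R$ for a sparse group. By Hoeffding's inequality for sampling without replacement, there is $\gamma>0$, independent of $S'$ and $N$, such that $S'$ is unbalanced with probability at most $2^{-3\gamma N}$ for large $N$.

Fix the random bits of an algorithm with at most $2^{\gamma N}$ queries, and run it on $f^0$. Its queries and output do not depend on the blocks. They are all balanced with probability at least $1-2^{-\gamma N}$. In that event, its run on $f'$ is identical.

Finally, suppose the output $S'$ is balanced and $c'(S')\le k$. Then $f'(S')=\hat G(y^0)$ and $c'(S')=\ell(y^0)$. Also $\hat x(y^0)=D(b)$ for a vector $b$ that is integral at large groups. Rounding $b$ down to a grid point moves $D(b)$ by at most $3L\mu/\eta\le\delta$ in $\|\cdot\|_c$.

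By Eqs. (4) and (6), Line 3 therefore draws a set whose $f_B$-value and cost are within $L\delta+k\delta+\epsilon/4\le\epsilon$ of $f'(S')$ and $c'(S')$. Its union with $B$ lies in $\mathcal L$, and $c(B)\le\epsilon$. This proves Theorem 2. □

## 4 PROFIT MAXIMIZATION

### 4.1 Problem Definition

Let $V$ be the $n$ users of a social network. Let $f(S)$ be the expected number of users reached from seeds $S$ under the independent cascade model, and let $c_u$ be the incentive paid to $u$. Then $f(V)=n$, and $I=(V,f/n,c/n)$ is an instance.

Exact values of $f$ are unavailable. However, one can efficiently sample a non-empty *reverse reachable (RR) set* that meets any given $S$ with probability $f(S)/n$ [3].

### 4.2 Our Algorithm

Draw $\lceil2\epsilon^{-2}(n\ln2+\ln(4/p))\rceil$ RR sets. Let $\tilde f(S)$ be the fraction of them that meet $S$. Run Algorithm 1 on $\tilde I=(V,\tilde f,c/n)$ with parameters $\epsilon/2$ and $p/2$.

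### 4.3 Theoretical Analysis

**Theorem 3.** *For fixed $\epsilon$, this algorithm runs in polynomial time. With probability at least $1-p$,*

$$f(S^\circ)-c(S^\circ)\ge n\,\big(\mathrm{val}_\epsilon(I)-2\epsilon\big).$$

**Proof.** The function $\tilde f$ is monotone and submodular, with $\tilde f(V)=1$. By Hoeffding's inequality and a union bound, $|\tilde f(S)-f(S)/n|\le\epsilon/2$ for all $S$, with probability at least $1-p/2$. In that event every $(\epsilon/2)$-twin of $\tilde I$ is an $\epsilon$-twin of $I$. Hence $\mathrm{val}_{\epsilon/2}(\tilde I)\ge\mathrm{val}_\epsilon(I)$. Theorem 1 loses $3\epsilon/2$, and replacing $\tilde f$ by $f/n$ loses $\epsilon/2$. □

**Remark.** The twins in this benchmark are general submodular instances. An algorithm that exploits the structure of a particular network may do better.

## 5 OTHER RELATED WORK

The closest results prove optimality for one chosen parameterization. Before [12], Feige et al. [6] analyzed the ratio greedy rule through the margins of an optimal solution and proved matching hardness. Rubinstein and Zhao [16] show that greedy is optimal for every distribution of budgets. Feldman and Kuhnle [8] determine the optimal monotone bicriteria trade-off for each density of a cardinality constraint, using hard instances with a single optimum. Curvature and non-monotone benefits are studied in [2, 5, 14, 18]. Nearly linear-time algorithms for influence maximization appear in [17, 21]. To our knowledge, no earlier algorithm is known to be optimal in a neighborhood of every instance.

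Our lower bound builds on Feige, Mirrokni, and Vondrák [7] and on Vondrák's symmetry gap [20]. The slow cutoff and concave repair in Lemma 4, and the hiding argument in Step 5, follow [20]. That method starts from an instance with an exact symmetry group. We instead extract approximate first-order symmetry from an arbitrary instance, and allow the hidden sets to be arbitrarily sparse.

The potential argument in Lemma 1 comes from weak regularity [9, 19] and multicalibration [11]. Here the target sets are unknown, so the algorithm branches over the violated test. Comparing set functions through bounded partitions is related to the quotient convergence of Bérczi et al. [1], and local minimax benchmarks come from statistics. Converting an algorithm's shortfall into a matching hardness result is the pattern of Raghavendra's theorem for constraint satisfaction [15].

## 6 CONCLUSIONS

We have shown that one algorithm attains the local minimax value of every USM-MC instance in the value oracle model, up to an additive $3\epsilon f(V)$, in polynomial time for fixed $\epsilon$. It therefore attains every achievable stable guarantee without being told which one to aim for. It remains open whether the running time can be polynomial in $1/\epsilon$.

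## APPENDIX

**Proof of Lemma 1.** Define

$$\Psi(q)=\sum_{u\in U}\sum_jc_u\,(q_{uj}-o_{uj}\ln q_{uj}).$$

Then $\Psi\ge0$ on forecasts, and $\Psi\le1+L\ln(KW)$ at the root.

Suppose $q$ is not calibrated, so that $|\mathrm{err}(t)|>\xi$ for some test. The rows of $o$ and $q$ have sums at most 1, and $c_u\le1$ on $U$. Hence $|\mathrm{err}(\hat t)|\ge\xi/2$. Take the child whose sign is that of $\mathrm{err}(\hat t)$, and put $\beta=\xi/(4L)$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the multiplication changes $\Psi$ by at most

$$-\beta\,|\mathrm{err}(\hat t)|+\beta^2\sum_jc(O_j)\le-\frac{\beta\xi}2+\beta^2L=-\frac{\xi^2}{16L}.$$

Dividing row $u$ by its sum $w>1$ changes $\Psi$ by at most $c_u(1-w+\ln w)\le0$.

If the tree had no calibrated node, following these children to a leaf would make $\Psi$ negative. □

**Proof of Lemma 2.** Since $q_{uj}=d_u\bar q_{uj}$, for $u\in C$ we have

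$$r^{Cj}_u=\frac{\rho^C_j}{\bar q_{uj}}\,(o_{uj}-q_{uj}).$$

So the tests of the second kind give $|c\cdot r^{Cj}|\le\xi$, and those of the third kind give the bound on cell averages. The all-ones test gives

$$\Big|\sum_jc(O_j)-\sum_uc_u|q_u|\Big|\le\xi,\qquad\text{and hence}\qquad\sum_uc_u|q_u|\le L+1. \tag{7}$$

As $d_u\le|q_u|/\eta$, we get $\sum_Cc\cdot D^C\le(L+1)/\eta+c(Z)\le3L/\eta$. As $\rho_j^Cd_u\le q_{uj}$, we get $\|r^{Cj}\|_c\le2L+1$, so $|e^{Cj}|\le3kL$ by Eq. (4). This proves (a) and (b).

For (c), note that $|\bar q_u|\ge\eta$. Thus $\sum_j\rho^C_j\ge(1-2\delta)|\bar q_u|$ for $u\in C$, and

$$\sum_{C\subseteq U}\sum_j\rho^C_j\,(c\cdot D^C)\ge(1-2\delta)\sum_uc_u|q_u|. \tag{8}$$

A discarded group contributes at most $\eta T/\delta$ to the left side. By the choice of $\eta$, all of them together contribute at most $\delta$. Replacing $\rho_j^C(c\cdot D^C)$ by $c\cdot h^{Cj}$ for the kept groups loses at most $mK\xi$. Since $\sum_Ch^{Cj}\le\mathbf 1_{O_j}$, Eqs. (7) and (8) bound the sum in (c) by

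$$2\delta(L+1)+\delta+(mK+1)\xi\le3L\delta.\qquad\square$$

**Proof of Lemma 3.** The set $A_J$ contains each $u$ independently with probability $x^J_u$, and only elements of $U$ are random. Changing the membership of $u$ changes $f_B$ or $c$ by at most $kc_u$. By the Efron–Stein inequality, both variances are at most

$$\sum_{u\in U}x^J_u\,k^2c_u^2\le k^2(k+1)\delta.$$

By Chebyshev's inequality, the total failure probability is at most $2^{k+1}\cdot16k^4(k+1)\delta<1/2$. □

**Proof of Lemma 4.** Put

$$\zeta'=\frac{\delta}{(m+2)^2},\qquad\zeta=\zeta'\Big(\frac{\delta\eta}{K}\Big)^2.$$

Let $\kappa$ be the joint density of $s$. Let $\Lambda$ bound $\kappa$ and its partial derivatives up to order three, in every dimension up to $m$. These numbers depend only on $\epsilon$, and not on $\mu$ or $\xi$. Our requirement on $\mu$ and $\xi$ is

$$\big(m(K+1)\big)^3\,\Lambda\,(k\xi+3kLm\mu)\le\zeta/2. \tag{9}$$

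The function $G$ is a polynomial. Split it according to its degree in $z$:

$$G=G_0(a)+P(a,z)+H(a,z).$$

Here $P$ is linear in $z$, and every monomial of $H$ has degree at least two in $z$. We have $G_0=\mathbb E_sF(D(\theta a+s))$. The maps $x$ and $a$ have non-negative coefficients in $y$. So, by Eq. (4), both $G$ and $G_0$ have non-negative first and non-positive second partial derivatives in $y$ on $\Omega$.

*The linear part is small.* The coefficient of $z_{Cj}$ in $P$ is

$$\theta\int e^{Cj}(b)\,\kappa(b-\theta a)\,db.$$

For $y\in\Omega$, the integrand is supported in the unit cube. Derivatives in $a$ fall on $\kappa$. A derivative of $\kappa$ of order at most two is bounded by $\Lambda$ and varies by at most $\Lambda m\mu$ on a cell. Summing over cells and using Lemma 2(b), the coefficient and its derivatives up to order two are bounded by $\Lambda(k\xi+3kLm\mu)$.

There are at most $mK$ coefficients, and $|z_{Cj}|\le1$. Each first derivative in $y$ is a combination of at most $K+1$ derivatives in $(a,z)$, with weights of absolute value at most 1. By Eq. (9), $P$ and its partial derivatives in $y$ up to order two are at most $\zeta/2$ in absolute value.

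*Removing the dependence on small $z$.* Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that is 0 on $(-\infty,-2]$ and 1 on $[-1,\infty)$. For large $M$, let

$$\chi(z)=\chi_0\Big(\frac{\ln\|z\|_2}{M}\Big),\qquad \chi(0)=0,\qquad G_1=G_0+\chi H.$$

Then $G_1=G_0$ when $\|z\|_2\le r_0:=e^{-2M}$.

The following estimates hold on $\Omega$, with constants that may depend on the instance but not on $M$:

$$H=O(\|z\|_2^2),\quad\partial H=O(\|z\|_2),\quad\partial\chi=O\Big(\frac1{M\|z\|_2}\Big),\quad\partial^2\chi=O\Big(\frac1{M\|z\|_2^2}\Big).$$

Hence every partial derivative $\mathcal D$ in $y$ of order one or two satisfies

$$\mathcal DG_1=(1-\chi)\,\mathcal DG_0+\chi\,\mathcal DG-\chi\,\mathcal DP+O(1/M).$$

Also $G_1-G=-P-(1-\chi)H$, and the last term is $O(e^{-2M})$. For large $M$, it follows that $|G_1-G|\le\zeta$, that all first derivatives of $G_1$ are at least $-\zeta$, and that all second derivatives are at most $\zeta$.

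*Restoring the signs.* Let $Y=\sum_Ca_C$, so that $0\le Y\le m$ on $\Omega$. Every variable has coefficient at least $\delta\eta/K$ in $Y$. Thus $\zeta'((m+1)Y-Y^2/2)$ has all first derivatives at least $\zeta$ and all second derivatives at most $-\zeta$. Define

$$G^*=\frac{G_1+\zeta+\zeta'\big((m+1)Y-Y^2/2\big)}{1+\delta}.$$

Then (a) holds. Property (c) holds because $Y$ depends only on $a$. The numerator lies between $G$ and $G+\delta$, and $0\le G\le1$. This gives (b) and $0\le G^*\le1$. □

**Proof of Proposition 1.** Let $I'$ be any $\epsilon$-twin of $I$. Below, $o(1)$ tends to zero with $\epsilon$, uniformly in $N$, $I'$, and the sets considered. Every ROI in $I$ is at most 2, so $f_B=f+o(1)$. Since $c(V)\le3$, all tuples of both instances are affordable.

Let $(V_1',V_2',V_3')$ be a partner of $(V_1,V_2,V_3)$, where tuples are padded with empty sets. The rest $V_0'$ of $V'$ has cost $o(1)$. For $S'\subseteq V'$, put $s_i(S')=c'(S'\cap V'_i)/c(V_i)$ for $i=1,2,3$. We first show that

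$$f'(S')=\Phi(s(S'))+o(1). \tag{10}$$

Take a partner in $I$ of the tuple formed by $S'\cap V'_i$ for $0\le i\le3$ and $V_i'\setminus S'$ for $1\le i\le3$. For $i\ge1$, let $W_i$ be the union of the partners of the two parts of $V_i'$. The sets $W_i$ are disjoint, and $W_i$ has the value and cost of $V_i$ up to $o(1)$.

The profit in $I$ is multilinear in $s$, with unique maximizer $(1,0,0)$. By compactness, $c(W_1\triangle V_1)=o(1)$. On the face $s_1=0$ the unique maximizer is $(0,1,0)$, so $c(W_2\triangle V_2)=o(1)$. Disjointness and the cost of $W_3$ then give $c(W_3\triangle V_3)=o(1)$. The partner of $S'$ therefore has fractions $s(S')+o(1)$, which proves Eq. (10).

Under independent rounding the three fractions are independent, and $\Phi$ is multilinear. So the multilinear extension of $f'$ satisfies $F'(x)=\Phi(s(x))+o(1)$, with $s$ extended linearly.

Let $w=\nabla F'(\frac12\mathbf 1)$. For $X\subseteq V'_i$, the function $t\mapsto F'(\frac12\mathbf 1+t\mathbf 1_X)$ is concave on $[-\frac12,\frac12]$. It is within $o(1)$ of an affine function of slope $\lambda_ic'(X)$, where

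$$\lambda_0=0,\qquad\lambda_1=\frac{1-\alpha/2}{2(1-\alpha)}\ge\frac12,\qquad\lambda_2=\frac1{4(1-2\alpha)}\le\frac13,\qquad\lambda_3=\frac{1-\alpha/2}4.$$

Its derivative at zero lies between the slopes of its chords to the two endpoints. Hence $\sum_{u\in X}w_u=\lambda_ic'(X)+o(1)$. Choosing $X$ by the sign of $w_u-\lambda_ic'_u$ gives

$$\sum_{u\in V'_i}|w_u-\lambda_ic'_u|=o(1).$$

Now consider the algorithm that estimates every $w_u$ within $\epsilon/|V'|$, with total failure probability at most $\epsilon$, and returns the elements whose estimate is at least $0.4c'_u$. It makes polynomially many queries. When it succeeds, its output differs from $V_1'$ by a set of cost $o(1)$. By Eq. (10), its expected profit is $\alpha-o(1)$. □

## REFERENCES

[1] K. Bérczi, M. Borbényi, L. Lovász, and L. M. Tóth. 2024. Quotient-convergence of submodular setfunctions. arXiv preprint.

[2] K. Bodek and M. Feldman. 2022. Maximizing sums of non-monotone submodular and linear functions: Understanding the unconstrained case. In *ESA*.

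[3] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. 2014. Maximizing social influence in nearly optimal time. In *SODA*.

[4] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. 2012. A tight linear time (1/2)-approximation for unconstrained submodular maximization. In *FOCS*.

[5] Y. Chen and A. Kuhnle. 2026. Curvature beyond positivity: Greedy guarantees for arbitrary submodular functions. arXiv:2605.07902.

[6] U. Feige, N. Immorlica, V. Mirrokni, and H. Nazerzadeh. 2013. PASS approximation: A framework for analyzing and designing heuristics. *Algorithmica* 66.

[7] U. Feige, V. Mirrokni, and J. Vondrák. 2011. Maximizing non-monotone submodular functions. *SIAM J. Comput.* 40, 4.

[8] M. Feldman and A. Kuhnle. 2025. Bicriteria submodular maximization. arXiv:2507.10248.

[9] A. Frieze and R. Kannan. 1999. Quick approximation to matrices and applications. *Combinatorica* 19, 2.

[10] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. 2019. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In *ICML*.

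[11] Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. 2018. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*.

[12] T. Jin, Y. Yang, R. Yang, J. Shi, K. Huang, and X. Xiao. 2021. Unconstrained submodular maximization with modular costs: Tight approximation and application to profit maximization. *PVLDB* 14, 10, 1756–1768.

[13] W. Lu and L. V. S. Lakshmanan. 2012. Profit maximization over social networks. In *ICDM*.

[14] B. Qi. 2022. On maximizing sums of non-monotone submodular and linear functions. arXiv:2205.15874.

[15] P. Raghavendra. 2008. Optimal algorithms and inapproximability results for every CSP? In *STOC*.

[16] A. Rubinstein and J. Zhao. 2022. Budget-smoothed analysis for submodular maximization. In *ITCS*.

[17] S. Seddighin. 2026. Maximizing social influence in almost linear time. arXiv:2609.36236.

[18] M. Sviridenko, J. Vondrák, and J. Ward. 2017. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.* 42, 4.

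[19] L. Trevisan, M. Tulsiani, and S. Vadhan. 2009. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*.

[20] J. Vondrák. 2013. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* 42, 1.

[21] Z. Zhang. 2026. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604.
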